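# On Trading Weights for Depth in μ-Perceptron Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the architecture of a nonoverlapping (μ) perceptron network can compensate for binary weights. The test is to predict a single perceptron with real weights on $n$ uniformly distributed inputs. We determine, up to absolute constants, the correlation that can be guaranteed. It is $(\log n)^{-1/2}$ with one layer and $(\log^* n)^{-1/2}$ with two, and each further layer gains one level of the inverse Ackermann hierarchy. With unrestricted depth it is
$$\Theta\big((2/\pi)^{\alpha(n)/2}\big),$$
where $\alpha$ is the inverse Ackermann function. Thus some perceptrons are asymptotically uncorrelated with every μ-network with binary weights. We obtain the whole trade-off between depth, correlation and the number of distinct weights per node. We also find the exponent of $\log n$ for μ-perceptron unions, decision lists and generalized decision lists.

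**Key Words:** Nonoverlapping Networks, Binary Weights, Read-Once Threshold Formulas, Influence, Inverse Ackermann Function.

## 1 Introduction

Neural networks are often made easier to learn, or to build, by restricting their form. Golea, Marchand and Hancock (1996) combine two restrictions. Their networks are *nonoverlapping*, so that every node feeds at most one other node, and their weights are *binary*. They learn three classes of such networks on the uniform distribution, assuming that the target belongs to the class. This leaves aside what the restrictions cost when the target is as simple as one perceptron with real weights.

Neither restriction costs anything alone. A perceptron is itself nonoverlapping. If overlap is allowed, it is computed exactly by a polynomial-size majority circuit of depth two (Goldmann et al., 1992). Under both restrictions, a network can still make some variables more influential than others through their positions in the tree. How far can position replace weight?

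We measure a class by the correlation that it can guarantee with every perceptron on $n$ variables. For nonoverlapping networks with binary weights, the answers are as follows.

| Class | Guaranteed correlation |
|---|---|
| Unions, decision lists | $(\log n)^{-1/2+o(1)}$ |
| Generalized decision lists | $(\log n)^{-0.194\ldots+o(1)}$ |
| Depth 2 | $\Theta((\log^* n)^{-1/2})$ |
| Depth $d\le\alpha(n)$ | $\Theta((2/\pi)^{d/2}\lambda_d(n)^{-1/2})$ |
| Any depth | $\Theta((2/\pi)^{\alpha(n)/2})$ |

Here $\lambda_d$ is the $d$-th function of the inverse Ackermann hierarchy. The first two rows are the classes of Golea et al. The last three keep their order when each node may choose any fixed number of real weight values. Constant correlation is possible exactly when that number grows at least as fast as one of the functions $\lambda_d$.

The case of depth one is elementary, and we regard it as folklore. We know of no earlier treatment of greater depths. Work on low-weight approximation (Servedio, 2007; De et al., 2014) keeps one perceptron and lets its weights grow with $n$. Böttcher and Kernell (2021) study hierarchies of majority votes, and Soltanalian (2026) studies depth as a substitute for precision, in different settings.

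The closest mathematics comes from Banach space theory. Recursively combining disjoint blocks with equal coefficients defines a norm of Tzafriri (1979), a relative of Tsirelson's norm (see Casazza & Shura, 1989). Bellenot (1984) connected Tsirelson's space with the Ackermann hierarchy, and Johnson and Naor (2010) deduced a distortion bound of $2^{\Omega(\alpha(n))}$. Our hard perceptrons adapt three devices from that subject: higher Schreier families (Alspach & Argyros, 1992), repeated averages (Argyros et al., 1998) and rapidly increasing sequences (Schlumprecht, 1991). Our positive construction uses a recursion of the kind familiar from bounded-depth superconcentrators (Dolev et al., 1983).

Those norms have a loss at every level built into their definition. A network has no such prescribed loss, since it may contain long chains of biased nodes that each lose almost nothing. The main new step, lemma 6, divides an arbitrary network into stages that use few scales and lose a factor $\sqrt{2/\pi}$ each. This constant has the same Gaussian origin as in the $2/\pi$ theorem of Khot et al. (2007).

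## 2 Definitions

The input $x$ is uniform on $\{-1,1\}^n$. Using $\{0,1\}$ instead would only change thresholds. The letters $c,C$ denote positive absolute constants that may change between occurrences.

We write $\hat h(S)=E[h\prod_{i\in S}x_i]$ and $D_ih=(h|_{x_i=1}-h|_{x_i=-1})/2$. For $\pm1$-valued $h$, the number $\hat h(i)=E[D_ih]$ is the *influence* of $x_i$ in the sense of Golea et al.

**Networks.** A *perceptron* is a function $\mathrm{sgn}(\sum_i w_ix_i-\theta)$, with $\mathrm{sgn}(0)=1$. A *μ-network* is a rooted tree whose leaves are distinct variables and whose other nodes, called *gates*, are perceptrons. Its *depth* is the largest number of gates on a path. Constants and literals have depth zero.

An *$L$-network* is a μ-network in which the nonzero weights of each gate take at most $L$ absolute values. These values may differ between gates, and thresholds are arbitrary. Binary weights are the case $L=1$.

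A network is *monotone* if all its weights are positive and none of its nodes is constant. Given a nonconstant $L$-network $h$, delete zero weights, absorb constants into thresholds and push negations to the leaves. This shows that $h$ is obtained, by negating some variables, from a monotone $L$-network $h^+$ of no greater depth. For constant $h$ put $h^+=h$.

An *antichain* is a set of nodes none of which lies below another.

**The Ackermann hierarchy.** Let
$$A_1(m)=2^m,\qquad A_{k+1}(0)=1,\qquad A_{k+1}(m+1)=A_k(A_{k+1}(m)).$$
Each $A_k$ is increasing, and induction gives $A_k(m)\ge2^m$. Since $2^{m-1}\ge m+1$ for $m\ge3$,
$$A_{k+1}(m)\ge A_k(m+1)\quad\text{and}\quad A_k(m)\ge 2^{m+k-1}\qquad(m\ge3).\tag{1}$$
Define
$$\lambda_k(n)=\min\{m:A_k(m)\ge n\},\qquad \alpha_L(n)=\min\{k:\lambda_k(n)\le L+2\}.$$
Then $\lambda_1(n)=\lceil\log_2n\rceil$, $\lambda_2(n)=\log^*n$, and $\alpha=\alpha_1$ is the inverse Ackermann function. We put $\gamma=\sqrt{2/\pi}$.

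## 3 The Approximation Criterion

For a class $\mathcal H$ of functions of $n\ge2$ variables, let
$$\kappa(\mathcal H)=\min_f\max_{h\in\mathcal H}E[fh],$$
where $f$ ranges over all perceptrons. We have $P(h\ne f)=(1-E[fh])/2$. So $(1-\kappa(\mathcal H))/2$ is the best error that a learner with hypotheses in $\mathcal H$ can guarantee on perceptrons, even with unlimited time and data.

We write $\kappa(n,d,L)$ when $\mathcal H$ consists of the $L$-networks of depth at most $d$. The value $d=\infty$ is allowed.

## 4 The Bounds

By negating variables we may assume that the target has weights $w_i\ge0$. Put $\ell=\sum_iw_ix_i$, and let $\|w\|$ be the Euclidean norm. From $E\ell^4\le3\|w\|^4$ and Hölder's inequality, for every event $A$,
$$E|\ell|\ge\|w\|/\sqrt3,\qquad E[|\ell|1_A]\le\tfrac43P(A)^{3/4}\|w\|.\tag{2}$$

### 4.1 Preliminary Lemmas

The first lemma replaces the target by its linear form. A version of part 2 appears in Matulef et al. (2010). Let $Q=\sum_{i<j<k}w_iw_jw_kx_ix_jx_k$.

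**Lemma 1** *Let $\|w\|=1$, $\tau=\max_iw_i$ and $f=\mathrm{sgn}(\ell-\theta)$.*

1. *If $\theta=0$, every μ-network $h$ satisfies $E[fh]\le11E[h^+\ell]+5\tau$.*
2. *If $|Ef|\le1/2$, then $E[f\ell]\ge c$, and $E[fx_i]\ge c\tau$ for some $i$.*
3. *If $|Ef|\le1/2$ and $h$ is an increasing $\pm1$-valued function with $E[hQ]\le2E[h\ell]$, then $\mathrm{Cov}(f,h)\ge cE[h\ell]-C\tau$.*

**Proof:** For $b\ge\tau$, let $\zeta_b(z)$ be $(z-\theta)/b$ truncated to $[-1,1]$, and put $\tilde f=\zeta_b(\ell)$. Then
$$\frac{w_i}{b}1_{|\ell-\theta|\le b-2\tau}\le D_i\tilde f\le\frac{w_i}{b}1_{|\ell-\theta|\le b+2\tau}.\tag{3}$$
Obtain $y$ from $x$ by flipping each bit independently with probability $(1-\rho)/2$. Fourier expansion gives the standard identity
$$\mathrm{Cov}(\tilde f,h)=\sum_i\int_0^1E[D_ih(x)\,D_i\tilde f(y)]\,d\rho.\tag{4}$$
Given $x$, the sum $\ell(y)$ has mean $\rho\ell(x)$ and variance $1-\rho^2$. Its terms are independent and lie within $2\tau$ of their means. By the Berry–Esseen theorem, the probability that it lies in any interval is within $4\tau/\sqrt{1-\rho^2}$ of the Gaussian value. Taking $\rho=0$ gives $E|f-\tilde f|\le b+4\tau$.

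*Part 1.* Take $b=\tau$. By (3), $0\le E[D_i\tilde f(y)\mid x]\le7w_i/\sqrt{1-\rho^2}$. Since $E\tilde f=0$, (4) gives
$$E[\tilde fh]\le\frac{7\pi}2\sum_iw_iE|D_ih|\le11E[h^+\ell].$$
Replacing $\tilde f$ by $f$ costs at most $5\tau$.

*Part 2.* Both values of $f$ have probability at least $1/4$. For $\theta\ge0$, the increasing functions $\max(\ell,0)$ and $1_{\ell\ge\theta}$ of $\ell$ are nonnegatively correlated. Hence
$$E[f\ell]=2E[\ell1_{\ell\ge\theta}]\ge P(\ell\ge\theta)E|\ell|\ge c.$$
The case $\theta<0$ is symmetric.

Suppose $w_1=\tau$. Put $Z=\ell-\tau x_1$ and $T=[\theta-\tau,\theta+\tau)$, so that $I:=E[fx_1]=P(Z\in T)$. Outside this event $f=\zeta_\tau(Z)$. For $i\ne1$, the quantity $D_i\zeta_\tau(Z)$ is at most $w_i/\tau$. It vanishes unless one of the two settings of $x_i$ puts $Z$ in $T$, which has probability at most $2I$. Therefore
$$c\le E[f\ell]\le E[\zeta_\tau(Z)\ell]+2\sqrt I\le 2I/\tau+2\sqrt I.$$
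As $\tau\le1$, this gives $I\ge c\tau$.

*Part 3.* Chebyshev's inequality gives $|\theta|\le2$. With $\ell_{-i}=\ell-w_ix_i$,
$$\sum_iw_iE[D_ih\cdot\ell_{-i}^2]=\sum_iw_i(1-w_i^2)\hat h(i)+6E[hQ]\le13E[h\ell].$$
By Markov's inequality,
$$\sum_iw_iE[D_ih\cdot1_{|\ell_{-i}|\le6}]\ge E[h\ell]/2.$$
Let $c_0>0$ be a lower bound on $[-3,3]$ for all Gaussian densities with mean in $[-4,4]$ and variance in $[3/4,1]$. Take $b=(4+5/c_0)\tau$. We may assume $b\le1$, since otherwise a large $C$ makes the claim trivial. For $\rho\le1/2$ and $|\ell_{-i}(x)|\le6$,
$$P(|\ell(y)-\theta|\le b-2\tau\mid x)\ge2c_0(b-2\tau)-5\tau\ge c_0b.$$
The integrands in (4) are nonnegative, so $\mathrm{Cov}(\tilde f,h)\ge c_0E[h\ell]/4$. Replacing $\tilde f$ by $f$ costs at most $C\tau$. □

Now fix a monotone network and any $w\ge0$. For a node $u$, let $\chi_u$ be the indicator that $u$ outputs $1$, and let $q_u$ be the probability of its less likely output. Put
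$$\sigma_u^2=q_u(1-q_u),\qquad \psi_u=(\chi_u-E\chi_u)/\sigma_u,\qquad a_u=E[\psi_u\ell]\ge0.$$
If $u$ computes $h$, then $E[h\ell]=2\sigma_ua_u\le a_u$. Let $\ell_u$ be the part of $\ell$ on the variables under $u$. The *mass* of $u$ is $m_u=E\ell_u^2$.

Let $I_u$ be the probability that $u$ is pivotal for its parent, meaning that flipping the output of $u$ flips that of the parent. For a fixed ancestor $v$, let $J_u$ be the probability that $u$ is pivotal for $v$, with $J_v=1$. By independence, $J_u$ is the product of the $I$'s along the path.

**Lemma 2**

1. *$a_u\le\sqrt{m_u}\,\min(1,2q_u^{1/4})$.*
2. *If $Z$ is a mean-zero function of the variables under $u$, then $E[\chi_vZ]=J_uE[\chi_uZ]$. In particular $b_u:=E[\psi_u\psi_v]=J_u\sigma_u/\sigma_v$. For an antichain $U$ below $v$ we have $\sum_Ub_u^2\le1$. If $U$ covers all leaves below $v$, then $a_v=\sum_Ub_ua_u$.*
3. *If $u,u'$ enter the same gate with equal weights, then $q_uI_u\le I_{u'}$.*

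**Proof:** Part 1 follows from Cauchy–Schwarz, from (2) applied to the less likely output, and from $\sigma_u^2\ge q_u/2$.

For part 2, the conditional expectation of $\chi_v$ given the variables under $u$ is a constant plus $J_u\chi_u$. The $\psi_u$ in an antichain are orthonormal, so Bessel's inequality applies. The last identity follows by summing over $Z=\ell_u$.

For part 3, the gate is symmetric in $u,u'$. Let $p_0,p_1$ be the probabilities that one is pivotal under the two settings of the other. Then $I_u\le\max(p_0,p_1)$ and $I_{u'}\ge q_u\max(p_0,p_1)$. □

### 4.2 Building Networks with Few Weights

The construction has three steps.

1. Give each variable a size roughly proportional to $w_i^2$.
2. Merge items of equal size by majority gates until few sizes remain.
3. Feed the best $L$ size classes to the output gate.

All sizes are integer powers of $3$. In one *round* we may choose disjoint groups, each consisting of $3^j$ items of equal size for some $j$, and replace each group by one item of the same total size. We may also discard items.

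**Lemma 3** *Let $k\ge1$ and $m\ge0$, and suppose all sizes lie in $[1/(2A_k(m)),1]$.*

1. *In $k-1$ rounds, discarding total size at most $m$, we can arrange that no size exceeds $1$ and at most $m$ distinct sizes are below $1$.*
2. *In $k$ rounds, discarding total size at most $2m$, we can make all sizes equal to $1$.*

**Proof:** Part 1 implies part 2. In each size class, form as many groups of total size $1$ as possible, and discard the remainder, whose total size is below $1$.

For $k=1$, part 1 holds because $[2^{-m-1},1)$ contains at most $m$ powers of $3$. For $k>1$ we use induction on $m$. If $m=0$, all sizes equal $1$. Otherwise put $a=A_k(m-1)$, and let $y$ be the largest power of $3$ not exceeding $1/(2a)$.

Measured in units of $y$, the sizes that are at most $y$ lie in $[1/(2A_{k-1}(a)),1]$. By part 2 for $k-1$, these items can be turned into items of size $y$ in $k-1$ rounds, at a loss of at most $2ay\le1$. The other sizes exceed $1/(2A_k(m-1))$. The induction hypothesis handles them during the same rounds. □

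**Lemma 4** *Let $\|w\|=1$ and $k,L\ge1$. There is an increasing $L$-network $h$ of depth at most $k$ with*
$$E[h\ell]\ge c\gamma^k\min\Big(1,\sqrt{L/\lambda_k(n)}\Big),\qquad E[hQ]\le2E[h\ell].$$
*We may further require either $Eh\ge0$ or $Eh\le0$.*

**Proof:** Put $m=\lambda_k(n)$. Discard the variables with $w_i^2<1/(2n)$. Give each other variable, as its size, the largest power of $3$ not exceeding $12mw_i^2$. The total size is at least $2m$, and every size is at least $1/n$.

At most $12m$ items have size above $1$. Leave these alone and apply part 1 of lemma 3 to the rest, realizing each merge by a majority gate. We obtain disjoint trees of majority gates with odd fan-in. They have depth at most $k-1$, total size at least $m$, and at most $14m$ distinct sizes.

By Wallis' inequality, each input of a majority of $N$ fair bits, $N$ odd, has influence at least $\gamma/\sqrt N$. Induction on the rounds shows that a tree $g$ of size $t$ satisfies
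$$e_g:=E[g\ell]\ge e(t):=\gamma^{k-1}\sqrt{t/(12m)}.$$
In the class of size $t$, there is $j\ge0$ such that a fraction at least $2^{-j-1}$ of the trees have $2^je(t)\le e_g<2^{j+1}e(t)$. Keep these trees and give them the weight $v_g=2^je(t)$. Over all classes, $\sum v_g^2\ge\gamma^{2k-2}/24$. Now keep the $L$ classes contributing most to this sum, or all classes if there are fewer. Then
$$\|v\|^2\ge c\gamma^{2k}\min(1,L/m).$$

Let $h$ be computed by the output gate $\Gamma=\mathrm{sgn}(\sum_gv_gg)$, with all ties resolved toward the required sign of $Eh$. The trees are independent fair bits, so (2) gives
$$E[h\ell]=\sum_ge_g\hat\Gamma(g)\ge\sum_gv_g\hat\Gamma(g)=E\Big|\sum_gv_gg\Big|\ge\|v\|/\sqrt3.$$

It remains to bound $E[hQ]$. Suppose a gate $\Gamma$ is applied to odd functions $g$ of disjoint sets of variables. The coefficient of a set $S$ is $\hat\Gamma(T)\prod_{g\in T}\hat g(S_g)$, where $T$ lists the inputs meeting $S$ and $S_g$ is the part of $S$ under $g$. This vanishes if some $|S_g|=2$.

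The degree-three coefficients of majority are nonpositive, because two bits are negatively correlated given a tie. By induction the same holds for each of our trees. Hence only triples lying in three different trees can contribute positively to $E[hQ]$. Put $s^2=\sum_ge_g^2$, so that $s\le1$ and $s\le2\|v\|$. By Cauchy–Schwarz,
$$E[hQ]\le s^3/\sqrt6\le2\|v\|/\sqrt6\le2E[h\ell].\qquad\square$$

**Theorem 5** *For all $k,L\ge1$, $\ \kappa(n,k,L)\ge c\gamma^k\min\big(1,\sqrt{L/\lambda_k(n)}\big)$.*

**Proof:** If $|Ef|>1/2$, use a constant. Otherwise normalize $w$ and take $h$ from lemma 4 with $Ef\cdot Eh\ge0$. Lemma 1 gives $E[fh]\ge cE[h\ell]-C\tau$, and also gives a variable with correlation at least $c\tau$. The better of these two hypotheses achieves a constant multiple of $E[h\ell]$. □

### 4.3 Perceptrons That Resist Every Network

The *scale* of a mass $m>0$ is the least integer $s\ge0$ with $m>2^{-s-1}$. The scale of a node is that of its mass. The matching upper bound also has three steps.

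1. Divide the network into stages, each of which uses few scales and loses a factor $\gamma$.
2. Spread the target's weights over the scales so that $k$ stages reach little of the mass.
3. Concatenate many such targets, of which the output gate can serve only $L$.

**Lemma 6** *Let $0<\delta\le1/10$, and let $v$ be a gate of positive mass in a monotone $L$-network. There is an antichain $U(v)$ of nodes strictly below $v$, with positive masses occupying at most $L\delta^{-45}$ scales, such that*
$$a_v\le\gamma\Big(\sum_{\text{gates }u\in U(v)}a_u^2\Big)^{1/2}+\Big(\sum_{\text{leaves }u\in U(v)}m_u\Big)^{1/2}+C\delta\sqrt{m_v}.$$

**Proof:** This is proved in Appendix A. □

We next describe the sets of scales that several stages can reach. Fix $R\ge1$. Let $\mathcal S_1$ consist of the sets containing at most one scale. A set belongs to $\mathcal S_{k+1}$ if, for some integer $s\ge0$, it lies in $[s,\infty)$ and is a union of at most $R2^{s+1}$ members of $\mathcal S_k$. Taking $s=0$ shows that $\mathcal S_k\subseteq\mathcal S_{k+1}$.

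With superscripts denoting iteration, define the increasing functions
$$F_1(t)=2^{200t},\qquad F_{k+1}(t)=F_k^{(t+1)}(t),\qquad N_k(t)=F_k(t)^{1/100}\ge4^t.$$
For $t$ a power of two, define probability distributions on scales as follows.

- $\pi_{1,t}$ is uniform on $\{t,\ldots,2t-1\}$.
- $\pi_{k+1,t}$ is the average of $\pi_{k,t_1},\ldots,\pi_{k,t_t}$, where $t_j=F_k^{(j)}(t)$.

By induction, every $s$ in the support of $\pi_{k,t}$ satisfies $s\ge t$ and $2^{s+1}\le N_k(t)$. Also $2^s\pi_{k,t}(s)$ is an integer multiple of $2^t/t$. The induction step here holds because $2^{t_j}/t_j$ is a power of two that is at least $2^t$.

We can therefore define a vector $w_{k,t}$ having, for each $s$, exactly $2^s\pi_{k,t}(s)$ coordinates equal to $2^{-s/2}$. It is a unit vector with at most $N_k(t)$ coordinates, each at most $2^{-t/2}$. Its mass on scale $s$ is $\pi_{k,t}(s)$.

**Lemma 7** *If $t\ge R$ and $S\in\mathcal S_k$, then $\pi_{k,t}(S)\le2/t$.*

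**Proof:** This is clear for $k=1$. Let $S\in\mathcal S_{k+1}$ have parameter $s$. If $N_k(t_j)<2^{s+1}$, then $\pi_{k,t_j}(S)=0$. Let $j$ be the first index, if any, with $N:=N_k(t_j)\ge2^{s+1}$. For $i>j$, induction gives
$$\pi_{k,t_i}(S)\le R2^{s+1}\cdot\frac2{t_i}\le\frac{2tN}{N^{100}}\le\frac1t.$$
The $j$-th term is at most $1$, so the average is at most $2/t$. □

**Lemma 8** *Let $t\ge L^{20}$. Let $w$ be the concatenation of $B\le L$ vectors of the form $w_{k,t'}$ with $t'\ge t$, padded with zeros. Every node $v$ of a monotone $L$-network satisfies*
$$a_v\le\sqrt B\,\big(\gamma^k+Ct^{-1/50}\big).$$
*If the subnetwork at $v$ has depth at most $k$, the term $\gamma^k$ can be omitted.*

**Proof:** Put $\delta=t^{-1/50}$. The claim is immediate if $\delta>1/10$, if $m_v=0$, or if $v$ is a leaf. Otherwise put $M=L\delta^{-45}$ and $R=LM$. The assumption on $t$ gives $R\le t$ and $M/t\le\delta^2$.

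Let $U_0=\{v\}$, and let $U_{j+1}$ be the union of the sets $U(u)$ over the gates $u\in U_j$. Each $U_j$ is an antichain. Let $\bar a_j^2$ be the sum of $a_u^2$ over its gates. Call the leaves in $U_1\cup\dots\cup U_k$ *reached*, and let $\Lambda$ be their total mass. Lemma 6 and Minkowski's inequality give
$$\bar a_j\le\gamma\bar a_{j+1}+\sqrt\Lambda+C\delta\sqrt B\qquad(0\le j<k).$$
Thus
$$a_v\le\gamma^k\bar a_k+\frac{\sqrt\Lambda+C\delta\sqrt B}{1-\gamma}.$$
Here $\bar a_k\le\sqrt B$. If the depth is at most $k$, then $U_k$ contains no gate and $\bar a_k=0$.

To bound $\Lambda$, take $1\le j\le k$ and any set of nodes of $U_j$ with a common scale $s$. We claim that the scales of the reached leaves at or below these nodes form a member of $\mathcal S_{k-j+1}$.

For $j=k$ they form a subset of $\{s\}$. For $j<k$, there are at most $L2^{s+1}$ nodes in the set, since the total mass is at most $L$. Each is a leaf, or a gate $u$ for which $U(u)$ occupies at most $M$ scales. By downward induction, each contributes at most $M$ members of $\mathcal S_{k-j}$. All these scales are at least $s$, which proves the claim.

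The set $U_1$ occupies at most $M$ scales. So the scales of all reached leaves are covered by at most $M$ members of $\mathcal S_k$. Lemma 7 gives $\Lambda\le2BM/t\le2B\delta^2$. □

The next lemma shows that one weight value at the output gate is useful only on a limited range of scales.

**Lemma 9** *Let $K$ be a set of children of the root of a monotone network, all with the same weight, and put $I_K=\min_{u\in K}I_u$. Let $w\ge0$ be a unit vector with at most $N$ nonzero coordinates, and suppose $a_u\le\nu$ for $u\in K$. Then*
$$\sum_{u\in K}I_u\sigma_ua_u\le\min\big(I_K\sqrt N,\ C(\nu/I_K)^{1/3}\big),$$
*where the second bound is omitted if $I_K=0$.*

**Proof:** We have $\sigma_ua_u=E[\chi_u\ell_u]\le q_u\sum_{i\text{ under }u}w_i$, and $q_uI_u\le I_K$ by lemma 2. Since $\sum_iw_i\le\sqrt N$, the first bound follows.

Lemma 2 also gives $a_u\le3\sqrt{\sigma_um_u}$, and hence $a_u\le C(\nu\sigma_um_u)^{1/3}$. The sum is therefore at most
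$$C(\nu/I_K)^{1/3}\sum_{u\in K}(I_u\sigma_u)^{4/3}m_u^{1/3}.$$
Apply Hölder's inequality, using $\sum(I_u\sigma_u)^2\le1$ and $\sum m_u\le1$. □

**Theorem 10** *Let $n\ge2$, $L\ge1$ and $1\le d\le\infty$, and put $k=\min(d,\alpha_L(n))$. Then, with absolute implied constants,*
$$\kappa(n,d,L)=\Theta\left(\Big(\frac2\pi\Big)^{k/2}\min\Big(1,\sqrt{\frac L{\lambda_k(n)}}\Big)\right).$$
*In particular, $\kappa(n,\infty,1)=\Theta((2/\pi)^{\alpha(n)/2})$.*

**Proof:** Theorem 5 gives the lower bound. For the upper bound we use targets $\mathrm{sgn}(\ell)$ with $\|w\|=1$. By lemma 1, it suffices to bound $\tau$ and to bound $E[h\ell]$ for monotone networks $h$ whose root is a gate.

*The target.* Fix integers $d\ge2$ and $r\ge1$. Put
$$t_1=2^{20(d+L)},\qquad n_j=N_{d-1}(t_j),\qquad t_{j+1}=F_{d-1}(t_j)=n_j^{100}.$$
Let $\ell^{(1)},\ldots,\ell^{(r)}$ be linear forms on disjoint blocks of variables, with weight vectors $w_{d-1,t_j}$. Put $\ell=r^{-1/2}\sum_j\ell^{(j)}$. Note that $t_1^{-1/50}\le\gamma^d$ and $\tau\le\gamma^d/\sqrt r$.

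*Its size.* For all $i,t\ge1$ we have $256F_i(t)\le A_i(256t)$. This is clear for $i=1$, and the induction step is
$$256F_{i+1}(t)\le A_i^{(t+1)}(256t)\le A_i^{(t+1)}(A_{i+1}(8t))=A_{i+1}(9t+1).$$
By (1),
$$A_d(L+6)\ge2^{A_d(L+5)}\ge2^{2^{d+L+4}}\ge256t_1.$$
The number of variables is therefore at most
$$t_{r+1}\le A_{d-1}^{(r)}(256t_1)\le A_d(r+L+6).$$

*Networks of any depth.* Take $r=1$. Lemma 8 gives $E[h\ell]\le C\gamma^d$. Hence
$$\kappa(n,\infty,L)\le C\gamma^d\qquad\text{if }n\ge A_d(L+7).\tag{5}$$

*Networks of depth at most $d$.* Divide the children of the root into at most $L$ classes $K$ according to weight. By lemma 2, $E[h\ell^{(j)}]=2\sum_KT_{K,j}$, where $T_{K,j}$ is the sum in lemma 9 computed for $\ell^{(j)}$. The children have depth at most $d-1$, so lemma 8 allows $\nu=Ct_j^{-1/50}$.

Let $j(K)$ be the first index with $I_Kn_j>1$, or $\infty$ if there is none. For $j<j(K)$, lemma 9 gives $T_{K,j}\le n_j^{-1/2}$. For $j>j(K)$ we have $I_K>1/n_{j-1}$ and $\nu=Cn_{j-1}^{-2}$, so $T_{K,j}\le Cn_{j-1}^{-1/3}$.

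Thus the blocks whose index is not any $j(K)$ contribute at most $CLn_1^{-1/3}\le C\gamma^d$ to $\sum_jE[h\ell^{(j)}]$. At most $L$ blocks remain. By lemma 8, applied at the root, they contribute together at most $C\gamma^d\sqrt L$. Hence
$$\kappa(n,d,L)\le C\gamma^d\sqrt{L/r}\qquad\text{if }n\ge A_d(r+L+6).\tag{6}$$

*Choice of parameters.* Write $a=\alpha_L(n)$. If $a\ge8$, then (1) gives
$$A_{a-6}(L+7)\le A_{a-1}(L+2)<n.$$
By (5), $\kappa(n,\infty,L)\le C\gamma^a$, and this bound is trivial for $a<8$. It proves the theorem when $d\ge a$, and also when $d<a$ and $\lambda_d(n)\le16L$.

If $2\le d<a$ and $\lambda_d(n)>16L$, apply (6) with $r=\lambda_d(n)-L-7\ge\lambda_d(n)/2$.

Finally let $d=1$. Use the weights $w_i=i^{-1/2}$, whose norm is $\Theta(\sqrt{\log n})$. Variables in one weight class $K$ of $h$ have the same influence $I_K$, and $\sum_{i\in K}w_i\le2\sqrt{|K|}$. By Cauchy–Schwarz and Parseval,
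$$E[h\ell]\le2\sum_KI_K\sqrt{|K|}\le2\sqrt L.$$
Dividing by $\|w\|$ completes the proof. □

### 4.4 Unions, Decision Lists and Generalized Decision Lists

The three classes of Golea et al. combine binary perceptrons on disjoint sets of variables. A *union* is their OR. A *decision list* outputs the label attached to the first perceptron that fires. A *generalized decision list* is a read-once AND/OR formula of the perceptrons. Each class is contained in the next.

Let $\varphi=(1+\sqrt5)/2$, $\beta=1/\log_2\varphi$ and $\beta'=\beta/(\beta-1)\approx3.27$. We use two published inequalities.

- Boppana (1989): the binary entropy $H$ satisfies, for $0<p,p'\le1$,
$$\Big(\frac{H(p)}p\Big)^\beta+\Big(\frac{H(p')}{p'}\Big)^\beta\le\Big(\frac{H(pp')}{pp'}\Big)^\beta.$$
- Talagrand (1996): increasing $\pm1$-valued functions satisfy $\mathrm{Cov}(f,h)\ge cW/\ln(e/W)$, where $W=\sum_i\hat f(i)\hat h(i)$.

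**Theorem 11** *As $n\to\infty$, unions and decision lists have $\kappa=(\log n)^{-1/2+o(1)}$. Generalized decision lists have $\kappa=(\log n)^{1/2-\log_2\varphi+o(1)}$.*

**Proof:** *Upper bounds.* Take $w_i=i^{-1/2}$ and put $r=\|w\|^2=\Theta(\log n)$. Write $e_u=E[\chi_u\ell]$. By lemma 1, it suffices to bound $e_v/\sqrt r$ at the root $v$ of a monotone network in the class.

Let $Z$ be a linear form of unit variance and $A$ an event of probability $q$. Jensen's inequality and $Ee^{sZ}\le e^{s^2/2}$ give $|E[Z1_A]|\le q\sqrt{2\ln(1/q)}$. For a bottom perceptron $u$ with $N$ inputs, apply this to $\ell_u$ and to the sum of the inputs, after normalizing. The inputs have equal influences, and their $w_i$ sum to at most $2\sqrt N$. Hence
$$e_u\le Cq_u\sqrt{\ln(1/q_u)}\,\min(1,\sqrt{m_u}).\tag{7}$$

In a decision list, $J_u$ is at most the probability that no earlier perceptron fires, so $\sum_uJ_uq_u\le1$. In $e_v=\sum_uJ_ue_u$, the terms with $q_u\ge r^{-2}$ therefore total $O(\sqrt{\log r})$. By lemma 2, the others total at most $2r^{-1/2}\sum_ub_u\sqrt{m_u}\le2$. Thus $\kappa=O(\sqrt{\log r/r})$.

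For a generalized list we follow Boppana's amplification argument. Split the AND/OR gates into gates with two inputs, and put $z_u=e_u/H(q_u)$. At an AND gate $u$ whose inputs $u_1,u_2$ fire with probabilities $p,p'$, we have $e_u=p'e_{u_1}+pe_{u_2}$. Hölder's inequality and Boppana's inequality give
$$z_u^{\beta'}\le z_{u_1}^{\beta'}+z_{u_2}^{\beta'}.$$
OR gates are dual. At a bottom perceptron, (7) and $\beta'>2$ give $z_u^{\beta'}\le Cm_u$. So $e_v\le Cr^{1/\beta'}$, and $1/\beta'-1/2=1/2-\log_2\varphi$.

*Lower bounds.* For unions and decision lists, use theorem 5 with $k=L=1$.

For generalized lists we use the amplification idea of Valiant (1984). Take a complete binary NAND tree of even depth $j\ge2$, which is an increasing AND/OR formula. Feed each leaf by a chain of ANDs and ORs on at most $2j$ fair bits, whose acceptance probability is $1/\varphi$ truncated to $2j$ binary digits. Each chain has total influence at least $c$, by Poincaré's inequality.

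The map $p\mapsto1-p^2$ fixes $1/\varphi$ and is $2$-Lipschitz on $[0,1]$. So each leaf is pivotal with probability at least
$$\prod_{i<j}(1/\varphi-2^i4^{-j})\ge c\varphi^{-j}.$$
The formula uses at most $2j2^j$ bits and has total influence at least $c(2/\varphi)^j=c2^{j/\beta'}$. Hence, for every $T\ge1$, some read-once AND/OR formula on at most $T$ fair bits has total influence at least $c(T/\log_2(2T))^{1/\beta'}$. For bounded $T$, one bit suffices.

Now let $f$ be an increasing perceptron. We may assume $|Ef|\le1/2$. By part 2 of lemma 1, its vector of influences has norm at least $c$. Let $w$ be this vector, normalized.

The grouping in lemma 4, with $k=1$, gives $m=O(\log n)$ classes of variables. In each class take the majority of an odd subset containing at least half of it. These gates $g_i$ satisfy $\sum_iE[g_i\ell]^2\ge c$. Order them by decreasing $E[g_i\ell]$. Then some $T\le m$ has
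$$E[g_T\ell]\ge c/\sqrt{T\log_2(2m)}.$$
Apply the formula above to $g_1,\ldots,g_T$. Since $1/\beta'<1/2$, the resulting $h$ has
$$W\ge cE[h\ell]\ge(\log n)^{1/\beta'-1/2-o(1)}.$$
Talagrand's inequality gives a bound of the same form for $\mathrm{Cov}(f,h)$. As $\mathrm{Cov}(f,h)\le E[fh]+|Ef|$, either $h$ or a constant achieves half of this covariance. □

## 5 Conclusion and Open Problems

Depth compensates for binary weights to a large extent. Two layers already reduce the dependence on $n$ from $\log n$ to $\log^*n$, which no amount of AND/OR structure above the first layer can do. But the dependence never disappears, and layers beyond $\alpha(n)$ improve the guarantee by at most a constant factor. A guarantee independent of $n$ is available exactly when $L+2\ge\lambda_k(n)$ for some fixed $k$. We have not optimized the constants, and the negative result for unrestricted depth is of asymptotic interest only.

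Our proof uses the independence of disjoint subnetworks throughout. It is open whether binary-weight trees that read each variable at most twice can guarantee constant correlation. It would also be interesting to find the corresponding rates when the target is a multilayer μ-network with real weights.

## Appendix A: Proof of lemma 6

We count scales only through ratios of masses, so we may normalize $m_v=1$. If $q_v<\delta^4$, lemma 2 gives $a_v\le2\delta$, and we take $U(v)=\emptyset$. Assume from now on that $q_v\ge\delta^4$, so $\sigma_v\ge\delta^2/2$.

**Step 1: cutting the tree.** Call a gate at or below $v$ *heavy* if its mass exceeds $\delta^{10}$. Leaves are never called heavy. Let $V$ be the set of nodes that are not heavy but have a heavy parent. This antichain covers all leaves below $v$, so
$$a_v=\sum_{u\in V}b_ua_u,\tag{8}$$
and all terms are nonnegative.

There are at most $\delta^{-10}$ heavy gates without a heavy child, since their sets of variables are disjoint. The paths from $v$ to these gates cover all heavy gates. Call a heavy gate $z$ a *link* if it has exactly one heavy child $z'$. At most $2\delta^{-10}$ heavy gates are not links.

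For a link put
$$\Delta_z=J_z-J_{z'}=J_z(1-I_{z'}).$$
These numbers sum to at most $1$ along each path, so $\sum_z\Delta_z\le\delta^{-10}$. Call a link *weak* if $\Delta_z<\delta^{32}$. The number of heavy gates that are not weak links is at most $2\delta^{-10}+\delta^{-42}\le2\delta^{-42}$.

**Step 2: discarding nodes.** We remove three kinds of nodes from $V$.

*Children of weak links.* For a link $z$, let $\ell'_z=\ell_z-\ell_{z'}$ and $m'_z=m_z-m_{z'}$. The variable $\chi_{z'}$ is independent of $\ell'_z$, and $\chi_z=\chi_{z'}$ whenever $z'$ is pivotal for $z$. By lemma 2 and (2), the children of $z$ in $V$ contribute to (8)
$$E[\psi_v\ell'_z]=\frac{J_z}{\sigma_v}E[(\chi_z-\chi_{z'})\ell'_z]\le\frac{4J_z}{3\sigma_v}(1-I_{z'})^{3/4}\sqrt{m'_z}\le3\delta^{-2}\Delta_z^{3/4}\sqrt{m'_z}.$$
The forms $\ell'_z$ have disjoint supports, so $\sum_zm'_z\le1$. By Cauchy–Schwarz, the weak links contribute at most
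$$3\delta^{-2}\cdot\delta^8\Big(\sum_z\Delta_z\Big)^{1/2}\le3\delta.$$

*Nodes with $q_u<\delta^4$.* By lemma 2 they contribute at most $2\delta\sum b_u\sqrt{m_u}\le2\delta$.

*Nodes with $b_u\le\delta\sqrt{m_u}$ or $\sqrt{m_u}\le\delta b_u$.* They contribute at most $\delta\sum m_u+\delta\sum b_u^2\le2\delta$.

Let $U(v)$ consist of the remaining nodes. Their masses are positive, and
$$a_v\le\sum_{u\in U(v)}b_ua_u+7\delta.\tag{9}$$

**Step 3: counting scales.** Take two nodes of $U(v)$ that enter the same gate with the same weight. By part 3 of lemma 2, their values of $J$ are within a factor $\delta^{-4}$ of each other. Their values of $\sigma$ are within a factor $\delta^{-2}$, so their values of $b$ are within a factor $\delta^{-6}$. Since $\delta b_u<\sqrt{m_u}<b_u/\delta$, their masses are within a factor $\delta^{-16}$.

Each parent and weight therefore accounts for at most $2+16\log_2(1/\delta)\le18/\delta$ scales. The total is at most $36L\delta^{-43}\le L\delta^{-45}$.

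**Step 4: the factor $\gamma$.** By Cauchy–Schwarz, the leaves contribute to (9) at most the square root of their total mass. The gates contribute $E[\psi_vY]$, where
$$Y=\sum_{\text{gates }u\in U(v)}a_u\psi_u,\qquad s^2:=EY^2=\sum_{\text{gates }u\in U(v)}a_u^2.$$
We may assume $s>0$. The terms of $Y$ are independent and centered. These gates are not heavy, so each term is bounded in absolute value by $\delta^5\cdot2\delta^{-2}=2\delta^3$.

We use the mean central limit theorem (see Goldstein, 2010). A sum $Y$ of independent centered variables $Y_u$, with total variance $s^2$, can be coupled with a standard Gaussian $G$ so that
$$E|Y-sG|\le Cs^{-2}\sum_uE|Y_u|^3.$$
Here the right side is at most $C\delta^3$. Realize this coupling by drawing $G$ conditionally on $Y$. Since $|\psi_v|\le2\delta^{-2}$,
$$E[\psi_vY]\le sE[\psi_vG]+C\delta.$$

Choose $t$ with $P(G\ge t)=E\chi_v$. Among events of this probability, $\{G\ge t\}$ maximizes the integral of $G$. Hence $E[\chi_vG]\le e^{-t^2/2}/\sqrt{2\pi}$. With $G'$ an independent copy of $G$,
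$$4\sigma_v^2=1-P(|G|\le|t|)^2\ge1-P(G^2+G'^2\le2t^2)=e^{-t^2}.$$
Therefore $E[\psi_vG]=E[\chi_vG]/\sigma_v\le2/\sqrt{2\pi}=\gamma$. The gates contribute at most $\gamma s+C\delta$ to (9), which proves the lemma. □
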